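\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}

\title{Round Lower Bounds for Distributed Nonconvex Black-Box\\ Optimization with Unlimited Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To determine how far ADMM-type decomposition of black-box problems can be accelerated, we study the number of neighbor-to-neighbor rounds needed to reach an approximate KKT point of $N$ linearly coupled nonconvex blocks. Function evaluations, local computation, and messages between neighbors are all unlimited. For $L$-smooth blocks that share variables locally, with initial gap $\Delta$, stationarity tolerance $\epsilon$, and feasibility tolerance at most $\epsilon/L$, we prove that every randomized method needs $\Omega(\min\{K,\sqrt{K\log N}\})$ rounds, where $K=L\Delta/\epsilon^2$ is large and $N\ge K$. The rate $\Theta(K)$ is therefore optimal among guarantees that do not depend on the number of blocks, whereas convex blocks admit $O(\sqrt K)$. The hard instances have bounded block dimension and bounded degree, and they remain hard when an all-knowing coordinator broadcasts $\sqrt{N/K}$ bits. We also show that $O(\sqrt K\log N)$ rounds suffice, so the lower bound is sharp within a factor $O(\sqrt{\log N})$. For locally Lipschitz blocks, general linear couplings of blockwise norm at most $a$, a feasible starting point, and feasibility tolerance $\delta$, the round complexity is $a\Delta/(\epsilon\delta)$ within a factor $O(\log N)$, provided this quantity is large and at most $N$. The upper bounds are randomized and count communication rounds only.
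\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Background}

Derivative-free solvers work best in low dimension, which makes decomposition attractive for large black-box problems. Fasiku and Tang \cite{FT} split such a problem into small blocks, treat each block with a trust-region solver, and coordinate the blocks by the two-level alternating direction method of multipliers (ADMM) of \cite{SS,TD}. Their analysis concerns finite termination at an approximate stationary point. Their experiments track the cost as the number of blocks grows, and they name explicit rates and surrogate modeling as directions for future work.

This raises the question of how few coordination steps any improved version of their scheme could need. Oracle lower bounds do not answer it. A block with five variables can be sampled as densely as desired between two coordination steps, and it can pass an entire surrogate model to its neighbors. A lower bound for this setting must survive \emph{complete knowledge of all nearby objectives}. It should also survive some global communication, because the stopping tests and penalty updates in \cite{FT} use global residual norms. We prove such a bound and show that it is nearly attained.

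\subsection{Problem Description}

We consider
\begin{equation}\label{eq:problem}
\min_{x=(x_1,\dots,x_N)}\ f(x)=\sum_{i=1}^N f_i(x_i)\qquad\text{s.t.}\qquad Ax=0 .
\end{equation}
This is the problem of \cite{FT}, with a known feasible point shifted to the origin and the auxiliary variables counted among the blocks. The matrix $A$ is public, and $f_i$ is initially known only to block $i$. All vector norms are Euclidean. We call $x$ an \emph{$(\epsilon,\delta)$-KKT point} if, for some $y$,
\begin{equation}\label{eq:kkt}
\dist\bigl(0,\ \partial_C f(x)+A^\top y\bigr)\le\epsilon,\qquad \|Ax\|\le\delta ,
\end{equation}
where $\partial_C$ is the Clarke subdifferential. Let $A_{ji}$ be the part of row $j$ that acts on block $i$. The \emph{blockwise norm} of $A$ is the spectral norm of the matrix $(\|A_{ji}\|)_{j,i}$. It is at least $\|A\|$.

The \emph{coupling graph} joins two blocks when they occur in a common row. In one \emph{round}, each block exchanges arbitrary messages with its neighbors in this graph. Our cost measure is the number of rounds needed to achieve \eqref{eq:kkt}.

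\subsection{Relevant Literature}

For smooth objectives on compact sets, Sun and Sun \cite{SS} bound the total number of inner iterations of the two-level ADMM by $O(\epsilon^{-4})$ when $\delta=\epsilon$. In unconstrained smooth optimization, Carmon et al.\ \cite{CDHS} prove that $\Omega(L\Delta/\epsilon^2)$ oracle calls are necessary, and the order $\epsilon^{-2}$ has recently been established in every dimension at least seven \cite{ZLS}. Related bounds are known for nonconvex consensus \cite{SH} and affinely constrained composite problems \cite{LLX}. These results limit what a method learns in one step, through either an oracle or a linear-span rule. They do not apply when neighbors exchange their objectives in full. This distinction between the models is also pointed out in \cite{YK}.

Unlimited messages are the setting of the LOCAL model \cite{Linial}, where lower bounds for approximate covering and packing are classical \cite{KMW}. The closest work on nonconvex local optimality is that of Balliu et al.\ \cite{Balliu}. They solve local potential problems with finitely many labels in $O(\log^6N)$ randomized rounds on bounded-degree graphs, and they prove a lower bound for locally optimal cuts that grows with the degree. Their solutions must be correct at every node. Condition \eqref{eq:kkt} accepts saddle points, and at the tolerances of our construction it allows large errors at many blocks. Our lower bound has to exclude both possibilities for a shortcut.

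We borrow several ideas. The product form of our block objectives comes from the chain in \cite{CDHS}. Hiding global information behind locally indistinguishable permutations goes back to \cite{Angluin,CFI}, suppressing errors by expansion to work on noisy circuits \cite{Pippenger}, and slowing a hard instance with long paths to \cite{Scaman}. The upper bound uses a variant of the exponential clustering of \cite{MPX} and, as in \cite{Balliu}, repeated optimization inside clusters with a rising threshold. Its discounted path functional resembles the weighted energy-dissipation functionals of \cite{MS}.

\subsection{Summary of Contributions}

Write $K=L\Delta/\epsilon^2$. The precise model and assumptions are given in Section~\ref{sec:prelim}.

\textbf{1. A lower bound with unlimited messages.}
For smooth blocks that share variables locally, with $\delta\le\epsilon/L$ and $N\ge K$ large, every method needs $\Omega(\min\{K,\sqrt{K\log N}\})$ rounds. The full order $K$ is reached when $N$ is exponential in $K$, so no guarantee of order $o(K)$ can be independent of $N$. To our knowledge, this is the first $\epsilon^{-2}$ round lower bound for smooth nonconvex stationarity that restricts neither local computation nor messages between neighbors. Theorem~\ref{thm:lower} covers other ranges of the parameters and allows a coordinator.

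\textbf{2. A nearly matching upper bound.}
For the same class, $O(\sqrt K\log N)$ rounds suffice with probability $3/4$ (Theorem~\ref{thm:upper}). Thus, as $K\to\infty$, the order $K$ can be beaten when $\log N=o(\sqrt K)$ and cannot be beaten when $\log N=\Omega(K)$.

\textbf{3. General linear couplings.}
For locally Lipschitz blocks and blockwise norm at most $a$, the complexity lies between the orders $a\Delta/(\epsilon\delta)$ and $a\Delta\log N/(\epsilon\delta)$, provided $a\Delta/(\epsilon\delta)$ is large and at most $N$ (Corollary~\ref{cor:general}).

Section~\ref{sec:prelim} fixes the model and supplies the graphs we need. Section~\ref{sec:lower} proves the lower bound and Section~\ref{sec:upper} the upper bound. Section~\ref{sec:examples} applies them to three problem classes, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Problem Classes}

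\begin{assumption}\label{as:gap}
Each $f_i$ is locally Lipschitz, and $f(0)-\inf f\le\Delta$, where the infimum is unconstrained.
\end{assumption}

\begin{assumption}\label{as:smooth}
Each $f_i$ has an $L$-Lipschitz gradient.
\end{assumption}

\begin{assumption}[Local overlap]\label{as:overlap}
Each row of $Ax$ is a difference of two coordinates. Coordinates linked by a sequence of rows are called copies of one variable. Any two blocks holding copies of the same variable are at distance at most two in the coupling graph.
\end{assumption}

Assumption~\ref{as:gap} quantifies the lower boundedness required in \cite{FT}. Assumption~\ref{as:overlap} describes the usual splitting of a partially separable function, including the Arrowhead and Rosenbrock splittings used there.

\subsection{Local Methods and Coordinators}

An \emph{$R$-round method} knows $A$, the class parameters, the tolerances, and a shared random seed. Its output $x_i$ is an arbitrary function, measurable in the seed, of this information and of the objectives $f_k$ of all blocks within distance $R$ of $i$. Every procedure that runs for $R$ rounds has this form.

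A method \emph{with a $B$-bit coordinator} may also use one string of at most $B$ bits, which is computed from the whole instance and the seed and is given to all blocks. This includes interactive coordinators that broadcast $B$ bits in total, since a coordinator that knows the instance and the seed can simulate the interaction beforehand.

\subsection{Expanders and Covers}

For a regular graph, let $P$ be the operator that averages a function over neighbors. The graph is a \emph{$\lambda$-expander} if every real function $\varphi$ on its vertices, with mean $\bar\varphi$, satisfies
\begin{equation}\label{eq:expander}
\sum_b\bigl(P\varphi(b)-\bar\varphi\bigr)^2\le\lambda^2\sum_b\varphi(b)^2 .
\end{equation}
A \emph{$k$-fold cover} of a graph replaces each vertex by a fiber of $k$ vertices and each edge by a perfect matching between the two fibers.

\begin{lemma}\label{lem:graphs}
For each $\lambda\in(0,1)$ there are $d\ge3$ and $c_0,m_0>0$ with the following property. For every $m\ge m_0$ there is a $d$-regular graph $X$ with $n\in[m,2m]$ vertices and girth at least $c_0\log n$, together with an $8$-fold cover $X'$, such that both graphs are $\lambda$-expanders.
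\end{lemma}

\begin{proof}
Let $p,r\equiv1\pmod 4$ be primes, with $r$ large and $p$ a square modulo $r$. By \cite{LPS}, there is a $(p+1)$-regular graph with $r(r^2-1)/2$ vertices and girth at least $2\log_p r$, all of whose adjacency eigenvalues except the first have modulus at most $2\sqrt p$. By quadratic reciprocity, every large prime $r\equiv1\pmod{4p}$ qualifies. The ratio of consecutive such primes tends to one, which gives the required sizes.

By \cite[Lemma 3.1 and Theorem 3.1]{BL}, every $d$-regular graph has a $2$-fold cover whose spectrum consists of the old eigenvalues and of new ones of modulus $O(\sqrt{d\log^3d})$. Apply this three times, with $d=p+1$ sufficiently large.
\end{proof}

\section{Proposed Construction}\label{sec:lower}

\subsection{Overview}

The instance has layers $0,\dots,T$, each containing one \emph{hub} block for every vertex of $X$. A hub has nine labels, one of which is true. The true labels are connected like $X$ and the false labels like $X'$. Layer $0$ knows its true labels, and each later hub favors the labels supported by the preceding layer.

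Expansion has two effects. It prevents the loss of true labels from accumulating, and it prevents false labels from supporting one another. Hence every approximate KKT point reveals most true labels in layer $T$. Large girth, however, makes the nine labels indistinguishable from nearby. Finally, consecutive layers are joined by \emph{wires} of $\ell$ blocks, which lets us trade the number of layers against their spacing.

\paragraph{Constants.}
Fix nondecreasing $C^\infty$ functions $\Psi,\Phi:\R\to[0,\infty)$ such that
\begin{itemize}
\item $\Psi=0$ on $(-\infty,1/4]$ and $\Psi=1$ on $[1/2,\infty)$;
\item $\Phi=0$ on $(-\infty,-2]$, $\Phi'=10$ on $[-1,9]$, and $\Phi$ is constant on $[10,\infty)$.
\end{itemize}
Put $M=\frac92\sup\Psi'\,\sup\Phi\ge1$ and $\lambda^2=1/(2400M)$. Take $d$, $X$, and $X'$ from Lemma~\ref{lem:graphs}. An absolute constant $\eta\in(0,1]$ is fixed after Lemma~\ref{lem:wires}. The size $n$ and the integers $T,\ell\ge1$ are chosen in Section~\ref{sec:tuning}.

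\paragraph{Blocks and constraints.}
For each vertex $v$ of $X$ and $0\le t\le T$, hub $(v,t)$ holds a \emph{state} $z_{v,t}\in\R^9$. For each ordered pair of adjacent vertices $u\sim v$ and $1\le t\le T$, a wire $e=(u,v,t)$ leads from hub $(u,t-1)$ to hub $(v,t)$. The receiving hub holds an \emph{input} $\xi_e\in\R^9$. The wire has $\ell$ \emph{link} blocks. Link $j$ holds $w_j^-,w_j^+\in\R^9$ and has objective
\begin{equation}\label{eq:link}
\frac{\ell}{2\eta}\,\|w_j^+-w_j^-\|^2 .
\end{equation}
The constraints of the wire are
\begin{equation}\label{eq:rows}
z_{u,t-1}-w_1^-=0,\qquad w_j^+-w_{j+1}^-=0\quad(1\le j<\ell),\qquad w_\ell^+-\xi_e=0 .
\end{equation}
They define $A$, which satisfies Assumption~\ref{as:overlap}. The block dimensions, the degrees of the coupling graph, and the blockwise norm are bounded in terms of $d$, hence by absolute constants.

\paragraph{Hub objectives.}
Let $Y$ be the disjoint union of $X$ and $X'$. It is a $9$-fold cover of $X$, and its fiber $Y_v$ consists of $v$ and eight vertices of $X'$. For $b\in Y_v$ and $u\sim v$, let $b_u$ be the neighbor of $b$ in $Y_u$. In particular, $v_u=u$.

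The hidden data are bijections $\sigma_{v,t}:Y_v\to\{1,\dots,9\}$, one for each hub. Suppose $z$ is the state of hub $(v,t)$ or the input at the far end of a wire \emph{leaving} that hub. For $b\in Y_v$, let $z[b]$ be coordinate number $\sigma_{v,t}(b)$ of $z$, and set
\[
h_b(z)=\frac{\exp z[b]}{\sum_{b'\in Y_v}\exp z[b']} .
\]
The $b$-entry of $\nabla h_b$ is positive, its other entries are negative, and $\|\nabla h_b\|\le 2h_b(1-h_b)\le1/2$. Define the \emph{support} of $b\in Y_v$ by
\[
m_{b,0}=\mathbf 1\{b=v\},\qquad m_{b,t}=\frac1d\sum_{u\sim v}h_{b_u}\bigl(\xi_{(u,v,t)}\bigr)\quad(t\ge1).
\]
The objective of hub $(v,t)$, a function of its own state and inputs, is
\begin{equation}\label{eq:hub}
f_{v,t}=\tfrac12\|z_{v,t}\|^2-\sum_{b\in Y_v}\Psi(m_{b,t})\,\Phi\bigl(z_{v,t}[b]\bigr).
\end{equation}
Its Hessian is bounded by an absolute constant. Since $f_{v,t}(0)\le0$ and $f_{v,t}\ge-9\sup\Phi$, the total objective satisfies
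\begin{equation}\label{eq:gap}
f(0)-\inf f\le 18\,nT\sup\Phi .
\end{equation}
For $e=(u,v,t)$, the gradient of $f_{v,t}$ with respect to $\xi_e$ is
\begin{equation}\label{eq:g}
g_e=-\frac1d\sum_{b\in Y_v}\Psi'(m_{b,t})\,\Phi\bigl(z_{v,t}[b]\bigr)\,\nabla h_{b_u}(\xi_e),\qquad \|g_e\|\le \frac Md .
\end{equation}

\subsection{Analysis of the Construction}

Set $\tau=\eta\sqrt{n/\ell}$. Given a point $x$, define the \emph{error} of hub $(v,t)$ by
\[
\operatorname{err}_{v,t}=\Bigl\|\nabla_{z_{v,t}}f_{v,t}+\sum_{e\text{ leaving }(v,t)}g_e\Bigr\|
+\sum_{u\sim v}\|\xi_{(u,v,t)}-z_{u,t-1}\| ,
\]
where the last sum is omitted for $t=0$. The first lemma removes the wires and the multipliers from the analysis.

\begin{lemma}[Transmission along wires]\label{lem:wires}
At every $(\tau,\tau)$-KKT point and in every layer $t$,
\[
\sum_v\operatorname{err}_{v,t}\le C_1\eta n,\qquad C_1=1+3\sqrt{3d}+Md .
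\]
\end{lemma}

\begin{proof}
Fix $y$ as in \eqref{eq:kkt}. For a wire $e=(u,v,t)$, let $y_0,\dots,y_\ell\in\R^9$ be the multipliers of \eqref{eq:rows}, and put $F_j=(\ell/\eta)(w_j^--w_j^+)$. The components of $\nabla f+A^\top y$ at $w_j^-$, $w_j^+$, and $\xi_e$ are, respectively,
\[
F_j-y_{j-1},\qquad y_j-F_j,\qquad g_e-y_\ell .
\]
These are the consecutive differences of the sequence $y_0,F_1,y_1,\dots,F_\ell,y_\ell,g_e$. If $s_e$ is the sum of their $2\ell+1$ norms, then
\begin{equation}\label{eq:force}
\|y_0-g_e\|\le s_e,\qquad \|F_j\|\le M+s_e .
\end{equation}
Let $s'_e$ be the sum of the norms of the $\ell+1$ left-hand sides in \eqref{eq:rows}. Summing along the wire gives
\begin{equation}\label{eq:disp}
\|\xi_e-z_{u,t-1}\|\le s'_e+\frac\eta\ell\sum_j\|F_j\|\le s'_e+s_e+\eta M .
\end{equation}
There are $dn$ wires between two consecutive layers. By the Cauchy--Schwarz inequality, each of $\sum s_e$ and $\sum s'_e$ over these wires is at most $\sqrt{3\ell dn}\,\tau=\sqrt{3d}\,\eta n$.

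The component of $\nabla f+A^\top y$ at $z_{v,t}$ equals $\nabla_{z_{v,t}}f_{v,t}$ plus the multipliers $y_0$ of the leaving wires. The norms of these components sum over $v$ to at most $\sqrt n\,\tau\le\eta n$. Combining these estimates with \eqref{eq:force} and \eqref{eq:disp} proves the claim.
\end{proof}

Fix $\eta$ so small that $10C_1\eta\le\lambda^2$ and every hub objective has a $(2/\eta)$-Lipschitz gradient. All blocks then have $(2\ell/\eta)$-Lipschitz gradients. Call hub $(v,t)$ \emph{correct} if
\[
z_{v,t}[v]\ge z_{v,t}[b]+8\qquad\text{for all } b\in Y_v\setminus\{v\}.
\]

\begin{lemma}[Stationarity reveals the true labels]\label{lem:reveal}
At every $(\tau,\tau)$-KKT point, each layer has at least $3n/4$ correct hubs.
\end{lemma}

\begin{proof}
We distinguish four kinds of exceptional hubs. Hub $(v,t)$ is
\begin{itemize}
\item \emph{noisy} if $\operatorname{err}_{v,t}>1/10$;
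\item \emph{misled} if $m_{b,t}>1/4$ for some $b\in Y_v\setminus\{v\}$;
\item \emph{exposed} if more than $d/(2M)$ of its leaving wires end at misled hubs;
\item \emph{weak} if $m_{v,t}<1/2$.
\end{itemize}

\textbf{Step 1: A hub of none of these kinds is correct.}
Write $z=z_{v,t}$. Since the hub is neither misled nor weak, $\nabla_zf_{v,t}$ has $v$-entry $z[v]-\Phi'(z[v])$ and $b$-entry $z[b]$ for $b\ne v$. Let $e$ be a leaving wire whose endpoint is not misled. Only the true label contributes to \eqref{eq:g} for this wire, so $-g_e$ is a nonnegative multiple of $\nabla h_v(\xi_e)$. Its $v$-entry is therefore nonnegative and its other entries are nonpositive. The remaining leaving wires contribute at most $(d/2M)(M/d)=1/2$ in norm. As the error is at most $1/10$, we obtain
\[
z[v]\ge\Phi'(z[v])-0.6,\qquad z[b]\le0.6\quad(b\ne v).
\]
In particular $z[v]\ge-0.6$. If $z[v]\le9$, then $\Phi'(z[v])=10$ and $z[v]\ge9.4$, which is impossible. Thus $z[v]>9$, and the hub is correct.

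\textbf{Step 2: Few hubs are noisy, misled, or exposed.}
By Lemma~\ref{lem:wires}, each layer has at most $\lambda^2n$ noisy hubs. No hub in layer $0$ is misled. For $t\ge1$, define $\varphi$ on $Y$ by $\varphi(b)=h_b(z_{u,t-1})$ for $b\in Y_u$. This function is nonnegative and sums to one on every fiber. Hence $\sum\varphi^2\le n$, and the mean of $\varphi$ on $X'$ is at most $1/8$. If hub $(v,t)$ is not noisy, then
\begin{equation}\label{eq:support}
|m_{b,t}-P\varphi(b)|\le1/20\qquad(b\in Y_v).
\end{equation}
If such a hub is misled, some vertex $b$ of $X'$ in its fiber has $P\varphi(b)>1/5$, which exceeds the mean by more than $3/40$. By \eqref{eq:expander}, there are at most $(40/3)^2\lambda^2n\le178\lambda^2n$ such vertices. So each layer has at most $179\lambda^2n$ hubs that are noisy or misled. Each misled hub receives $d$ wires, so each layer has at most $358M\lambda^2n$ exposed hubs.

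\textbf{Step 3: Induction on the layer.}
No hub in layer $0$ is weak. Suppose layer $t-1$ has at least $3n/4$ correct hubs. Each of them has $\varphi(u)\ge(1+8e^{-8})^{-1}>0.99$, so the mean of $\varphi$ on $X$ exceeds $0.74$. By \eqref{eq:support}, a weak hub $(v,t)$ that is not noisy has $P\varphi(v)<0.55$. By \eqref{eq:expander}, there are at most $\lambda^2n/0.19^2\le28\lambda^2n$ of them. In both the base case and the induction step, the number of exceptional hubs is therefore at most $(207+358M)\lambda^2n\le n/4$. Step 1 completes the induction.
\end{proof}

\begin{lemma}[Nearby objectives conceal the true labels]\label{lem:hide}
Suppose that $X$ has girth greater than $2T+1$, that $d^{2T+1}\le n^{1/3}$, and that $n$ exceeds an absolute constant. Draw the bijections $\sigma_{v,t}$ independently and uniformly. For any $T\ell$-round method with a $\sqrt n$-bit coordinator, the probability that at least $3n/4$ hubs of layer $T$ are correct is at most $1/4$.
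\end{lemma}

\begin{proof}
First fix the seed, and replace the coordinator's message by a fixed string. Crossing a wire takes $\ell+1$ steps in the coupling graph. Thus hub $(v,T)$ sees only hubs $(v',t)$ with $t\ge1$ and $\dist_X(v,v')\le T-1$. The link objectives do not depend on $\sigma$. For $t\ge1$, the function $f_{v',t}$ depends on $\sigma$ only through the permutations
\begin{equation}\label{eq:perm}
\sigma_{v',t}(b)\longmapsto\sigma_{u,t-1}(b_u)\qquad(b\in Y_{v'}),
\end{equation}
one for each $u\sim v'$. All the bijections involved belong to vertices of the ball $U_v$ of radius $T$ around $v$ in $X$.

This ball induces a tree, so the part of $Y$ above it consists of nine disjoint copies of that tree. Any permutation $\gamma$ of the copies preserves fibers and satisfies $(\gamma b)_u=\gamma(b_u)$ inside the ball. Replace $\sigma_{u,t}$ by $\sigma_{u,t}\circ\gamma$ for all $u\in U_v$ and all $t$. This preserves the distribution of $\sigma$ and all permutations \eqref{eq:perm} seen by hub $(v,T)$. The output $z_{v,T}\in\R^9$ is unchanged, while the position of the true label becomes $\sigma_{v,T}(\gamma v)$.

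Now let $S$ be a set of vertices with pairwise disjoint balls $U_v$, and apply an independent uniform $\gamma$ in each ball. Conditionally on the original $\sigma$, the outputs of the hubs $(v,T)$, $v\in S$, are fixed, and their true positions are independent and uniform. A hub is correct only if its true position is the unique largest coordinate of its state. Hence
\[
\Pr[\text{at least half of these hubs are correct}]\le2^{|S|}9^{-|S|/2}=(2/3)^{|S|}.
\]

At most $d^{2T+1}$ vertices lie within distance $2T$ of a given vertex. Greedy coloring therefore partitions $X$ into at most $n^{1/3}$ such sets $S$. Those of size below $n^{2/3}/4$ contain at most $n/4$ vertices in total. If $3n/4$ hubs are correct, then at least half are correct in one of the larger sets. A union bound over the sets and over all possible messages gives probability at most
\[
2^{\sqrt n+1}\,n^{1/3}\,(2/3)^{n^{2/3}/4},
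\]
which is below $1/4$ for large $n$. Finally, average over the seed.
\end{proof}

\subsection{Parameter Tuning}\label{sec:tuning}

It remains to choose $n$, $T$, and $\ell$ and to rescale. The outcome is our main result.

\begin{theorem}[Round lower bound]\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let $N$ be a positive integer, let $L,\Delta,\epsilon,\delta>0$ and $K=L\Delta/\epsilon^2$, and suppose that
\[
R_*:=\min\Bigl\{N,\ \frac{\Delta}{\epsilon\delta},\ K,\ \sqrt{K\log\bigl(2+N/\sqrt K\bigr)}\Bigr\}\ge C .
\]
Then there are a matrix $A$ with at most $N$ blocks and a finite family of $C^\infty$ objectives such that:
\begin{itemize}
\item[(i)] Assumptions~\ref{as:gap}--\ref{as:overlap} hold, and the block dimensions, the degrees of the coupling graph, and the blockwise norm of $A$ are at most $C$.
\item[(ii)] For every method with at most $cR_*$ rounds and a $\sqrt{N/R_*}$-bit coordinator, there is a member of the family on which it returns an $(\epsilon,\delta)$-KKT point with probability at most $1/4$.
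\end{itemize}
\end{theorem}

\begin{proof}
Choose absolute constants $c_1>0$ and $m_1\ge\max\{m_0,1\}$ so that, whenever $n\ge m_1$, the integer $T_1=\lfloor c_1\log n\rfloor$ is positive and Lemma~\ref{lem:hide} applies to all $1\le T\le T_1$. Use Lemma~\ref{lem:graphs} with $m=m_1N/R_*$. Then
\[
m_1\le n,\qquad N/R_*\le n\le2m_1N/R_* .
\]
Put $\zeta=N/\sqrt K$ and $\Lambda=\log(2+\zeta)$. Since $R_*\le\sqrt{K\Lambda}$,
\[
2+n\ge2+\zeta/\sqrt\Lambda\ge\frac{2+\zeta}{\max\{1,\sqrt\Lambda\}}\ge\sqrt{2+\zeta}.
\]
Hence $\Lambda\le2\log(2+n)\le C_2T_1$ for an absolute constant $C_2$, and so $R_*^2\le C_2KT_1$.

For a small absolute constant $c_2\le1/C_2$, set
\[
Q=\lfloor c_2R_*\rfloor,\qquad T=\min\{T_1,Q\},\qquad \ell=\lfloor Q/T\rfloor .
\]
We take $C\ge1/c_2$, so that $Q\ge1$. Then
\begin{equation}\label{eq:params}
\tfrac14c_2R_*\le T\ell\le c_2R_*,\qquad T\ell^2\le\max\{Q,\,Q^2/T_1\}\le c_2K .
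\end{equation}
The number of blocks is $n(T+1)+dnT\ell\le2(d+2)m_1c_2N$, which is at most $N$ for small $c_2$.

Let $f$ be the objective given by \eqref{eq:link} and \eqref{eq:hub}, and define
\[
\tilde f(x)=\frac{\epsilon\omega}{\tau}\,f(x/\omega),\qquad
\omega=\max\Bigl\{\frac\delta\tau,\ \frac{2\ell\epsilon}{\eta\tau L}\Bigr\}.
\]
Its blocks have gradients with Lipschitz constant at most $(\epsilon/\tau\omega)(2\ell/\eta)\le L$. By \eqref{eq:gap}, \eqref{eq:params}, and $\tau^2=\eta^2n/\ell$,
\[
\tilde f(0)-\inf\tilde f\le C_3\max\bigl\{\epsilon\delta\,T\ell,\ \epsilon^2T\ell^2/L\bigr\}\le C_3c_2\Delta ,
\]
where $C_3=36\eta^{-3}\sup\Phi$. Taking $c_2\le1/C_3$ proves (i) for the family indexed by $\sigma$.

If $x$ is an $(\epsilon,\delta)$-KKT point for $\tilde f$ with multiplier $y$, then $x/\omega$ is a $(\tau,\tau)$-KKT point for $f$ with multiplier $\tau y/\epsilon$. By Lemmas~\ref{lem:reveal} and~\ref{lem:hide}, a method with at most $T\ell$ rounds and $\sqrt{N/R_*}\le\sqrt n$ coordinator bits succeeds with probability at most $1/4$ on average over $\sigma$. This proves (ii) with $c=c_2/4$.
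\end{proof}

\begin{remark}[Application to the two-level ADMM]
To put the instance in the form of \cite{FT}, introduce one entry of $\bar x$ for each shared variable, equate every copy to it, and set $g=0$. Suppose the stationarity residuals in $x$ and $\bar x$ are at most $\epsilon'$ and $\epsilon''$, and the constraint residual is at most $\delta'$. Then the projection of $\nabla f(x)$ onto $\ker A$ has norm at most $\epsilon'+\epsilon''$, and $\|Ax\|\le C\delta'$. So $x$ is an $(\epsilon'+\epsilon'',C\delta')$-KKT point.

An inner iteration of \cite[Algorithm 3]{FT} takes a bounded number of rounds, whatever solver is used in the blocks. If the global stopping decisions, tolerances, and penalty updates take at most $B$ bits per iteration, Theorem~\ref{thm:lower} forces $\Omega(\min\{R_*,B^{-1}\sqrt{N/R_*}\})$ iterations. The same conclusion holds with exchanged surrogate models, and with Anderson acceleration as in \cite{TD} when its coefficients fit within the bit budget.
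\end{remark}

\section{A Nearly Matching Algorithm}\label{sec:upper}

\subsection{Overview}

The algorithm plans a whole trajectory inside each of several random clusters. Its analysis rests on one observation: any global trajectory can be imitated locally if the nodes near a cluster boundary stop early.

We work with an unconstrained objective on a graph $G$ with $N$ nodes,
\[
H(u)=\phi(u)+\psi(u),\qquad \phi(u)=\sum_i\phi_i(u_i),\qquad \psi(u)=\sum_e\psi_e(u).
\]
For a node set $S$, let $s_S$ be the vector $s$ with all components outside $S$ set to zero.

\begin{assumption}\label{as:comp}
Each $\phi_i$ is locally Lipschitz and bounded below, $\nabla\psi$ is $L$-Lipschitz, and $H(0)-\inf H\le\Delta$. Each $\psi_e$ is differentiable and depends only on the nodes of a clique of $G$, also denoted by $e$. There are functions $q_e\ge0$ with $\sum_eq_e(s)\le L\|s\|^2$ such that, for all $u$, $s$, and $S$,
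\[
\bigl|\psi_e(u+s_S)-\psi_e(u)-\nabla\psi_e(u)^\top s_S\bigr|\le q_e(s)/2 .
\]
\end{assumption}

For $\nu>0$, $\theta\in(0,1]$, and an integer horizon $T\ge1$, define the reward of a step and the best discounted reward by
\[
r_\nu(u,u')=H(u)-H(u')-\nu L\|u'-u\|^2,\qquad
W(u;T,\theta,\nu)=\max_{u^0=u,\,u^1,\dots,u^T}\ \sum_{t=1}^T\theta^tr_\nu(u^{t-1},u^t).
\]
Summation by parts gives $\sum_t\theta^t(H(u^{t-1})-H(u^t))\le H(u)-\inf H$. The quadratic terms therefore ensure that the maximum is attained, also when some nodes are held fixed. The constant path has reward zero, so $0\le W\le H(u)-\inf H$.

\subsection{Convergence Analysis}

\begin{lemma}\label{lem:W}
The value $W(u;T,\theta,\nu)$ does not increase when $\theta$ decreases or $\nu$ increases. Moreover, $W(u;2T,\theta,2\nu)\le W(u;T,\theta,\nu)$.
\end{lemma}

\begin{proof}
Monotonicity in $\nu$ is immediate. Suppose the step weights $\omega_t$ are multiplied by factors $1\ge b_1\ge b_2\ge\dots\ge0$, with $b_t=0$ beyond the horizon. For a path with step rewards $r_t$,
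\[
\sum_tb_t\omega_tr_t=\sum_k(b_k-b_{k+1})\sum_{t\le k}\omega_tr_t .
\]
Each inner sum is the reward of the path stopped at time $k$. Hence this change of weights cannot increase the best reward, which proves monotonicity in $\theta$.

The same argument bounds $W(u;2T,\theta,2\nu)$ by the best reward with weights $\theta^{\lceil t/2\rceil}$. Now merge the steps in pairs, using $r_{2\nu}(u,u')+r_{2\nu}(u',u'')\le r_\nu(u,u'')$.
\end{proof}

In the next lemma it is essential that the probabilities in (a) are exactly equal across nodes.

\begin{lemma}[Nested random clusters]\label{lem:sets}
For $\alpha\in(0,1]$ there are random node sets $S_0\supseteq S_1\supseteq\cdots$, with $S_0$ containing all nodes, such that:
\begin{itemize}
\item[(a)] $\Pr[i\in S_t]=e^{-\alpha t}$ for all $i$ and $t$;
\item[(b)] for $t\ge1$, every neighbor of a node in $S_t$ lies in $S_{t-1}$;
\item[(c)] nodes in the same component of $G[S_1]$ are within distance $D$ in $G$, where $\E D\le12\alpha^{-1}\log(2N)$.
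\end{itemize}
\end{lemma}

\begin{proof}
Give each node $k$ an independent rate-one Poisson process, with first arrival $E_k$. Node $i$ sees the arrival times of $k$ multiplied by $\exp(\alpha\dist(i,k)/2)$, and it ignores other components of $G$. The times seen by $i$ form a homogeneous Poisson process. If $t_1(i)<t_2(i)$ are the first two, then $t_1(i)/t_2(i)$ is uniform on $(0,1)$. Set
\[
S_t=\{i:\ \log(t_2(i)/t_1(i))>\alpha t\},
\]
which gives (a). On passing to a neighbor, every logarithmic arrival time changes by at most $\alpha/2$, and hence so does each order statistic. This gives (b).

It also shows that a node of $S_1$ and its neighbors see the same arrival first. So all nodes $i$ of a component of $G[S_1]$ have their first arrival from one node $k$, and $E_k\exp(\alpha\dist(i,k)/2)\le E_i$. We may take $D=4\alpha^{-1}\log(\max_kE_k/\min_kE_k)$. By Jensen's inequality,
\[
\E\log\max_kE_k\le\log N,\qquad
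\E\log\max_kE_k^{-1}\le2\log\sum_k\E E_k^{-1/2}=2\log(\sqrt\pi N).
\]
This proves (c).
\end{proof}

Given $(u,T,\theta,\nu)$ with $T$ even, a \emph{halving step} with parameter $\alpha$ is defined as follows.
\begin{enumerate}
\item Draw fresh sets from Lemma~\ref{lem:sets}. Maximize $\sum_{t=1}^{T/2}\theta^tr_\nu(u^{t-1},u^t)$ over paths from $u$ that hold all nodes outside $S_1$ fixed. Let $\hat u$ be the endpoint of a maximizer.
\item Using one shared fair coin, set $u'=\hat u$ or $u'=u$.
\item Return $(u',T/2,\theta',\nu')$, where $\theta'=\theta e^{-\alpha}$ and $\nu'=\nu+3\alpha$.
\end{enumerate}
A clique meets at most one component of $G[S_1]$. The maximization therefore separates over these components and takes $O(D+1)$ rounds in $G$, with ties broken by a fixed rule in each component.

\begin{lemma}[Halving]\label{lem:half}
Under Assumption~\ref{as:comp}, a halving step satisfies $H(u')\le H(u)$ and
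\[
\E\,W(u';T/2,\theta',\nu')\le\tfrac12\,\theta^{-T/2}\,W(u;T,\theta,\nu).
\]
\end{lemma}

\begin{proof}
Let $Z$ be the maximum in Step 1. We first show that
\begin{equation}\label{eq:glue}
\E Z\ge W(u;T/2,\theta',\nu').
\end{equation}
Fix a path $u^0=u,\dots,u^{T/2}$, independent of the random sets, with steps $s^t=u^t-u^{t-1}$. Define $\tilde u^0=u$ and $\tilde u^t=\tilde u^{t-1}+s^t_{S_t}$. This path is admissible in Step 1. The point $\tilde u^{t-1}$ agrees with $u^{t-1}$ on $S_{t-1}$, and this set contains every clique that meets $S_t$. Consequently,
\begin{equation}\label{eq:same}
H(\tilde u^t)-H(\tilde u^{t-1})=H(u^{t-1}+s^t_{S_t})-H(u^{t-1}).
\end{equation}

Put $p=e^{-\alpha t}$, and expand each $\psi_e$ at $u^{t-1}$ into its linear part and a remainder $\varrho_e$. By Lemma~\ref{lem:sets}(a), the expected contribution of the $\phi_i$ and of the linear parts to \eqref{eq:same} is exactly $p$ times their contribution to $H(u^t)-H(u^{t-1})$.

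For the remainders, fix $i\in e$. The difference $\varrho_e(s^t_{S_t})-\mathbf 1\{i\in S_t\}\varrho_e(s^t)$ has modulus at most $q_e(s^t)$. It vanishes unless $S_t$ contains some but not all nodes of $e$. By Lemma~\ref{lem:sets}(b), that event implies $i\in S_{t-1}\setminus S_{t+1}$, which has probability $2p\sinh\alpha\le3\alpha p$. Summing over $e$ gives
\[
\E\bigl[H(\tilde u^t)-H(\tilde u^{t-1})\bigr]\le p\bigl[H(u^t)-H(u^{t-1})+3\alpha L\|s^t\|^2\bigr].
\]
Also $\E\|s^t_{S_t}\|^2=p\|s^t\|^2$. Thus $\E\,r_\nu(\tilde u^{t-1},\tilde u^t)\ge e^{-\alpha t}r_{\nu'}(u^{t-1},u^t)$. Multiplying by $\theta^t$, summing, and maximizing over the fixed path proves \eqref{eq:glue}.

Next, extend the path of Step 1 by an optimal unrestricted path from $\hat u$. This shows
\[
Z+\theta^{T/2}W(\hat u;T/2,\theta,\nu)\le W(u;T,\theta,\nu).
\]
Take expectations, and use \eqref{eq:glue}, Lemma~\ref{lem:W}, and $W\ge0$ to obtain
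\[
W(u;T/2,\theta',\nu')+\E\,W(\hat u;T/2,\theta',\nu')\le\theta^{-T/2}W(u;T,\theta,\nu).
\]
The left-hand side is twice the expectation in the lemma.

Finally, let $r_t$ be the step rewards of the maximizer in Step 1. Each tail $Z_k=\sum_{t\ge k}\theta^tr_t$ is nonnegative, since otherwise stopping early would be better. Hence
\[
H(u)-H(\hat u)\ge\sum_tr_t=\theta^{-1}Z_1+\sum_{k\ge2}(\theta^{-k}-\theta^{-k+1})Z_k\ge0. \qedhere
\]
\end{proof}

\medskip
\noindent\textbf{Algorithm 1 (Clustered trajectory optimization).}
\begin{enumerate}
\item Let $J\ge0$ be the least integer with $4^J\ge2400L\Delta/\epsilon^2$. Set $(u,T,\theta,\nu)=(0,2^J,1,2^{-J})$.
\item For $k=0,\dots,J-1$, double both $T$ and $\nu$, and then perform two halving steps with parameter $\alpha_k=2^{k/2-J}/40$.
\item Return a minimizer $u^+$ of $\phi(u^+)+\nabla\psi(u)^\top(u^+-u)+3L\|u^+-u\|^2$. This problem separates over the nodes.
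\end{enumerate}

\begin{lemma}\label{lem:alg}
Under Assumption~\ref{as:comp}, with probability at least $3/4$, Algorithm~1 ends within $O((1+\sqrt{L\Delta}/\epsilon)\log(2N))$ rounds and its output satisfies
\[
H(u^+)\le H(0),\qquad \dist\bigl(0,\ \partial_C\phi(u^+)+\nabla\psi(u^+)\bigr)\le\epsilon .
\]
\end{lemma}

\begin{proof}
The parameters $T,\theta,\nu$ evolve deterministically. Stage $k$ starts with $T=2^{J-k}$, and throughout this stage $-\log\theta\le2\sum_{j\le k}\alpha_j\le7\alpha_k$. Its two halving steps have $T/2=2^{J-k}$ and $T/2=2^{J-k-1}$. By Lemmas~\ref{lem:W} and~\ref{lem:half}, the stage multiplies $\E W$ by at most
\[
\tfrac14\exp\bigl(7\alpha_k\cdot\tfrac32\,2^{J-k}\bigr)=\tfrac14\exp\bigl(\tfrac{21}{80}\,2^{-k/2}\bigr).
\]
These exponents sum to less than $0.9$. At the end of Step 2 we have $T=1$, $\theta\ge e^{-0.1}$, and
\[
\nu=1+\sum_{k<J}6\alpha_k2^{J-1-k}\le2 .
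\]
It follows that $w:=\max_{u'}r_2(u,u')$ satisfies $\E w\le3\Delta/4^J$.

Let $s=u^+-u$. Comparing $u^+$ with $u$ in Step 3 and using the smoothness of $\psi$ gives $H(u^+)\le H(u)-\frac52L\|s\|^2$. Hence $H(u^+)\le H(0)$ and $w\ge\frac L2\|s\|^2$. Optimality in Step 3 gives $-\nabla\psi(u)-6Ls\in\partial_C\phi(u^+)$, so the distance in the lemma is at most $7L\|s\|$. Its expected square is at most $98L\,\E w\le294L\Delta/4^J\le\epsilon^2/8$. It therefore exceeds $\epsilon$ with probability at most $1/8$.

By Lemma~\ref{lem:sets}(c), the expected number of rounds is $O(1+\log(2N)\sum_k\alpha_k^{-1})=O(2^J\log(2N))$. Eight times this bound is exceeded with probability at most $1/8$.
\end{proof}

Stopping Algorithm~1 at this round budget gives a method in the sense of Section~\ref{sec:prelim}. We now apply it to \eqref{eq:problem}.

\begin{theorem}[Round upper bound]\label{thm:upper}
Suppose Assumption~\ref{as:gap} holds and $\epsilon,\delta>0$. There is a method without a coordinator that, with probability at least $3/4$, returns
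\begin{itemize}
\item[(i)] an $(\epsilon,\delta)$-KKT point in $O\bigl((1+a\Delta/(\epsilon\delta))\log(2N)\bigr)$ rounds, if $A$ has blockwise norm at most $a$;
\item[(ii)] an $(\epsilon,0)$-KKT point in $O\bigl((1+\sqrt K)\log(2N)\bigr)$ rounds, if Assumptions~\ref{as:smooth} and~\ref{as:overlap} hold.
\end{itemize}
The implied constants are absolute.
\end{theorem}

\begin{proof}
(i) Let $G$ be the coupling graph, and take $u=x$, $\phi_i=f_i$, and $\beta=2\Delta/\delta^2$. For each row $j$, set
\[
\psi_j(x)=\frac\beta2(Ax)_j^2,\qquad q_j(s)=\beta\Bigl(\sum_i\|A_{ji}\|\,\|s_i\|\Bigr)^2 .
\]
Assumption~\ref{as:comp} holds with $\beta a^2$ in place of $L$. For the point $x$ of Lemma~\ref{lem:alg}, the multiplier $y=\beta Ax$ gives the first inequality in \eqref{eq:kkt}. The second follows from $\frac\beta2\|Ax\|^2\le f(0)-f(x)\le\Delta$.

(ii) Represent a variable with $k$ copies by one coordinate of $u$, and let each copy equal that coordinate divided by $\sqrt k$. This defines an isometry $x=Uu$ onto $\ker A$. Assign each variable to one block holding a copy of it. Let $G$ join blocks at distance at most four in the coupling graph, so that one round in $G$ costs at most four rounds. Take
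\[
\phi=0,\qquad \psi_i(u)=f_i((Uu)_i),\qquad q_i(s)=L\|(Us)_i\|^2 .
\]
The nodes on which $\psi_i$ depends are within distance two of $i$ in the coupling graph, so they form a clique of $G$. Thus Assumption~\ref{as:comp} holds. Lemma~\ref{lem:alg} gives the result, because
\[
\|\nabla H(u)\|=\|U^\top\nabla f(Uu)\|=\min_y\|\nabla f(Uu)+A^\top y\|. \qedhere
\]
\end{proof}

\begin{remark}
Algorithm~1 exchanges whole objectives and solves its cluster problems globally. We make no claim about its evaluation count or running time. Its role is to show how much the lower bound could be raised in this model.
\end{remark}

\section{Examples}\label{sec:examples}

The \emph{round complexity} of a class is the least $R$ such that, for every admissible $A$ with at most $N$ blocks, some $R$-round method without a coordinator returns an $(\epsilon,\delta)$-KKT point with probability at least $3/4$ on every admissible objective.

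\subsection{Nonconvex and smooth problems}

\begin{corollary}\label{cor:smooth}
Under Assumptions~\ref{as:gap}--\ref{as:overlap}, let $0<\delta\le\epsilon/L$ and $N\ge K$, with $K$ larger than an absolute constant. The round complexity is
\[
\Omega\bigl(\min\{K,\sqrt{K\log N}\}\bigr)\qquad\text{and}\qquad O\bigl(\min\{K,\sqrt K\log N\}\bigr).
\]
Its supremum over $N$ is $\Theta(K)$.
\end{corollary}

\begin{proof}
We have $\Delta/(\epsilon\delta)\ge K$ and $N/\sqrt K\ge\sqrt N$, so Theorem~\ref{thm:lower} gives the lower bound. Theorem~\ref{thm:upper}(ii) gives $O(\sqrt K\log N)$. For $O(K)$, run gradient descent with step $1/L$ on the function $H$ from the proof of that part. Each step takes a bounded number of rounds, and the squared gradient norms sum to at most $2L\Delta$. A shared uniform choice among the first $\lceil8K\rceil$ iterates succeeds with probability at least $3/4$.
\end{proof}

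\subsection{Convex and smooth problems}

If the blocks in Corollary~\ref{cor:smooth} are convex, so is $H$. The fixed-step method of Kim and Fessler \cite{KF} reaches $\|\nabla H\|\le\epsilon$ in $O(\sqrt{L\Delta}/\epsilon)$ gradient steps for an $L$-smooth convex function with initial gap $\Delta$. This gives $O(\sqrt K)$ rounds for every $N$. The growth with $N$ in Corollary~\ref{cor:smooth} is thus an effect of nonconvexity.

\subsection{Nonconvex nonsmooth problems with general couplings}

\begin{corollary}\label{cor:general}
Under Assumption~\ref{as:gap}, let the blockwise norm of $A$ be at most $a$, and put $\kappa=a\Delta/(\epsilon\delta)$. If $N\ge\kappa$ and $\kappa$ exceeds an absolute constant, the round complexity is $\Omega(\kappa)$ and $O(\kappa\log N)$.
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper}(i). For the lower bound, apply Theorem~\ref{thm:lower} with feasibility tolerance $C\delta/a$ and with $L$ so large that $R_*=\kappa/C$. Then multiply the constraint matrix by $a/C$.
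\end{proof}

For $\delta=\epsilon$, the exponent $4$ of the two-level ADMM bound can therefore be lowered to $2$ in this model, at the price of a factor $\log N$. The exponent $2$ cannot be lowered, even if a polylogarithmic factor in $N$ is allowed.

\section{Conclusion}\label{sec:conclusion}

For smooth nonconvex blocks with local overlaps and $\delta\le\epsilon/L$, better block solvers and richer neighbor messages cannot produce a round guarantee that is both independent of the number of blocks and of smaller order than $L\Delta/\epsilon^2$. Allowing one logarithm of the number of blocks reduces this order to its square root. Up to logarithms, no further improvement is possible.

Three questions remain open. The bounds of Corollary~\ref{cor:smooth} differ by a factor of at most order $\sqrt{\log N}$. For general couplings, we have not determined whether the logarithm in Corollary~\ref{cor:general} is needed. Finally, it would be useful to know whether the savings of Algorithm~1 can be obtained with a moderate number of function evaluations and moderate computation.

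\end{document}
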